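\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\e{\mathbf{e}}
\def\im{\mathbf{i}}

\title{Sparse polynomial interpolation from noisy values along a geometric progression: a quadratic barrier in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real polynomial with $r$ terms can be recovered from its exact values at $r+1$ consecutive powers of a suitable point $\varphi$ of the unit circle. We show that in the worst case this economy does not survive noise, whatever the point and whatever the algorithm. Fix $1<\gamma<2$ and $0<\beta<2-\gamma$. For large $r$ we construct a family of polynomials with coefficients $0$ and $1$, at most $r$ terms and degree at most $r^2$, whose members cannot be identified from $r^\gamma$ consecutive powers of any point when the values carry independent noise of size $\exp(-\exp((\log r)^\beta))$. It follows that, for degree $D\ge r$ polynomial in $r$ and noise a sufficiently high fixed power of $1/D$, the necessary and sufficient number of consecutive powers is $\min(r^2,D)^{1+o(1)}$. We also bound the conditioning of Prony's method at a random $\varphi$, for every support. With $m+1$ evaluations, $r\le m\le r^2$, it loses $O(r\,m^{-1/2}\log^{3/2}r)$ digits with any fixed probability below one. For $m=r$ this is sharp up to logarithmic factors: some supports lose $\Omega(\sqrt r/\log r)$ digits at every $\varphi$.

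\medskip\noindent\textbf{Keywords} Sparse interpolation $\cdot$ Prony's method $\cdot$ Super-resolution $\cdot$ Vandermonde matrices $\cdot$ Arithmetic Kakeya sets
\end{abstract}

\section{Introduction}

A polynomial produced by a physical device or by a floating-point program is known only through approximate values. The cost of identifying it then has two parts: the number of evaluations, and the number of digits required in each of them.

Suppose that a black box evaluates an unknown polynomial $g=\sum_{\alpha\in\Gamma}g_\alpha x^\alpha$ with $r=|\Gamma|$ terms. The classical strategy is to fix a point $\varphi$ on the unit circle and to ask for
\begin{equation}\label{eq:data}
g(1),\ g(\varphi),\ g(\varphi^2),\ \ldots,\ g(\varphi^m).
\end{equation}
These numbers are moments of the measure $\sum_\alpha g_\alpha\delta_{\varphi^\alpha}$. Josz, Lasserre and Mourrain \cite{JLM} use this fact to compare three decoders: Prony's method, super-resolution, and $\ell_1$-minimization. They point out that, unlike in signal processing, the user may choose $\varphi$, and that a good choice spreads the atoms around the circle. In their experiments all three decoders tolerate noise with very few evaluations.

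This raises a basic question. \emph{If $\varphi$ is well chosen, for instance at random, how many of the values \eqref{eq:data} are needed to interpolate an arbitrary $r$-term polynomial in a numerically stable way?} The known answers leave a gap between $r$ and $r^2$.

\subsection*{Prony}
In exact arithmetic $2r$ values suffice \cite{BT}, and $r+1$ suffice for real coefficients \cite{JLM}. The sensitivity to noise is governed by the Vandermonde matrix with nodes $\varphi^\alpha$. Giesbrecht, Labahn and Lee \cite{GLL} take for $\varphi$ a random root of unity. The nodes are then likely to be separated by about $r^{-2}$, and the method behaves well in practice. For the square Vandermonde matrix, however, this separation only bounds the condition number by $\exp(O(r\log r))$. For \emph{independent} uniform nodes, Tucci and Whiting \cite{TW} found that the smallest singular value is exponentially small in $\sqrt r$. The nodes $\varphi^\alpha$ are in general far from independent.

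\subsection*{Super-resolution and sparse recovery}
Once $m$ is a large multiple of $r^2$, a separation of $r^{-2}$ is enough. The Vandermonde matrix then has bounded condition number \cite{MV,Moitra} (see also \cite{Kam}), and total variation minimization is exact \cite{CFG}, as is the linear program of \cite{JLM}.

Below $r^2$, some pairs of nodes may be closer than $1/m$. This alone does not rule out stability, because a cluster of boundedly many nodes with gaps $r^{-O(1)}$ costs only a power of $r$ in the condition number \cite{BDGY,Li}. Independent nodes typically form only such clusters at scale $r^{-1-\epsilon}$. One might therefore expect $r^{1+\epsilon}$ values with $O(\log r)$ digits to suffice. Nearly linear sample sizes are indeed possible with other sampling patterns \cite{HIKP}.

\subsection*{Contribution}

\noindent$\bullet$ We prove that for the values \eqref{eq:data} the correct worst-case exponent is $2$. For fixed $1<\gamma<2$, $0<\beta<2-\gamma$ and large $r$, no algorithm can reliably identify all $r$-term polynomials from $r^\gamma$ such values with noise $\exp(-\exp((\log r)^\beta))$ (Theorem~\ref{thm:main}). In particular, no polylogarithmic number of digits is enough. The hard polynomials have coefficients $0$ and $1$, and their degree is at most $r^{\gamma+\epsilon}$, so sparsity saves almost nothing over dense interpolation. The result also covers points off the unit circle, a limited number of shifted copies of the progression, and multidimensional progressions of any fixed rank.

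\medskip\noindent$\bullet$ The obstruction is a single support that is ill-conditioned for \emph{every} $\varphi$. Superpolynomial condition numbers persist up to $m=r^2\exp(-C(\log r)^{2/3}\log\log r)$ (Theorem~\ref{thm:cond}).

\medskip\noindent$\bullet$ For every support, in any number of variables, and uniformly random $\varphi$, the logarithm of the condition number is $O(\sqrt r\log r)$ for $m=r$ and $O(r\,m^{-1/2}\log^{3/2}r)$ for $r\le m\le r^2$, with any fixed probability below one (Theorem~\ref{thm:upper}). The first bound is sharp up to a factor $\log^2r$, even for the best $\varphi$ (Theorem~\ref{thm:square}).

\medskip\noindent$\bullet$ For degree $D=\lfloor r^a\rfloor$ and noise $D^{-K}$, with $a\ge1$ and $K\ge8$ fixed, the optimal number of values \eqref{eq:data} is $\min(r^2,D)^{1+o(1)}$ (Theorem~\ref{thm:threshold}).

\medskip
The closest earlier work is number-theoretic. Konyagin, Ruzsa and Schlag \cite{KRS} studied the discrepancy of dilates of an $r$-element set modulo one, and their concentration on arcs of length $1/r$. Our Section~\ref{sec:random} adapts arguments from \cite{KRS,Knudsen,Li}. The main lower bound needs large clusters on much shorter arcs, of length almost $r^{-2}$. We obtain them from a set of size close to $M^{1/2}$ that contains a translate of $dT$ for every $d\le M$, where $T$ is a fixed pattern. When $T$ is an arithmetic progression this is the arithmetic Kakeya problem \cite{GR}, and three terms already force size $M^{6/11}$ \cite{KT}. Tao \cite{Tao} showed that for boundedly many slopes the corresponding exponent tends to its trivial limit as their rational complexity grows. Our construction exploits that phenomenon. Its pattern consists of reciprocals of smooth numbers in a short interval, which allows $T$ to be large while its common denominator stays of size $r^{o(1)}$.

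\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
Let $\T$ be the unit circle, $\e(x)=\exp(2\pi\im x)$, and $\|x\|$ the distance from $x\in\R$ to $\Z$. Distances and arc lengths are measured in $\R/\Z$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Let $\Gamma\subset\N^n$ be finite and $\varphi=(\e(\theta_1),\ldots,\e(\theta_n))\in\T^n$. The \emph{nodes} are $x_\alpha=\alpha\cdot\theta\in\R/\Z$, or equivalently $z_\alpha=\e(x_\alpha)$. Writing $\varphi^j$ for the coordinatewise power, we have $g(\varphi^j)=\sum_\alpha g_\alpha z_\alpha^j$. Put
\[
V_m=(z_\alpha^j)_{0\le j<m,\ \alpha\in\Gamma},\qquad
\sigma_m=\min_{\|v\|_2=1}\|V_mv\|_2,\qquad
\kappa_m(\Gamma,\varphi)=\|V_m\|/\sigma_m\in[1,\infty].
\]
Note that $\sqrt m\le\|V_m\|\le\sqrt{m|\Gamma|}$, and that enlarging $\Gamma$ cannot decrease $\kappa_m$.

\subsection{Three standard facts}
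\emph{Dirichlet's theorem.} For real $\theta_1,\ldots,\theta_t$ and positive integers $Q_1,\ldots,Q_t$, there is an integer $1\le d\le Q_1\cdots Q_t$ with $\|d\theta_i\|\le1/Q_i$ for all $i$.

\medskip\noindent\emph{The large sieve} \cite{MV,Moitra}. If the nodes are at mutual distance at least $\Delta$, then
\begin{equation}\label{eq:sieve}
(m-1-1/\Delta)\|v\|_2^2\le\|V_mv\|_2^2\le(m+1/\Delta)\|v\|_2^2\qquad(v\in\C^\Gamma).
\end{equation}

\noindent\emph{Interpolation polynomials.} Let $|\Gamma|=r$. Suppose that for each $\alpha$ some polynomial of degree less than $m$ equals $1$ at $z_\alpha$, vanishes at the other nodes, and is bounded by $A$ on $\T$. The coefficient vectors of these polynomials form a left inverse of $V_m$ with Frobenius norm at most $A\sqrt r$. Hence
\begin{equation}\label{eq:dual}
\kappa_m\le A\,r\sqrt m .
\end{equation}

\subsection{Toeplitz Prony with noise}
The next statement explains why $\log\kappa_m$ counts lost digits. It is a routine perturbation bound for the matrix-pencil form of the Toeplitz Prony method of \cite{JLM}, and is proved in the Appendix.

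\begin{prop}\label{prop:prony}
Let $g$ be a real polynomial with support $\Gamma\subset\{0,\ldots,D\}^n$ and $1\le|g_\alpha|\le R$ for $\alpha\in\Gamma$. Suppose that $\kappa=\kappa_m(\Gamma,\varphi)$ is finite, and that $|z_\alpha-z_{\alpha'}|\ge\Delta_0>0$ for all distinct $\alpha,\alpha'\in\{0,\ldots,D\}^n$, where $D\ge1$. If the values \eqref{eq:data} are given with errors at most
\[
\eta\le\frac{\Delta_0}{25R^2m^2\kappa^6},
\]
where $\eta$ is known, then the method finds $\Gamma$ exactly and each coefficient to within $\kappa\eta$.
\end{prop}

\section{The quadratic barrier}\label{sec:lower}

In this section $n=1$ and $L=\log r$. The bounds pass to several variables by considering polynomials in the first variable only.

\subsection{Small supports containing many dilates of a pattern}

\begin{defn}
A set $\Gamma\subset\N$ is \emph{$(k,W,M)$-rich} if there is a set $T$ of $k$ integers in $[1,W]$ such that, for every $d\in\{1,\ldots,M\}$, some integer $a$ satisfies $a+dT\subset\Gamma$.
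\end{defn}

The construction rests on a simple observation. If several integers $w$ are close to one another, then a single quotient $u$ makes all the remainders $d-wu$ small. We apply this to each digit of $d$. The savings multiply over the digits, whereas the cost of clearing the denominators $w$ is paid only once.

\begin{lem}\label{lem:digits}
Let $s\ge2$, $1\le\ell\le s$ and $\nu\ge1$ be integers. Let $\mathcal W$ be a set of $k$ integers in $(s-\ell,s]$, with least common multiple $W$, and put $b=s\lfloor s/\ell\rfloor$. Then there is a $(k,W,b^\nu-1)$-rich set $\Gamma\subset[0,4Wb^\nu]$ with $|\Gamma|\le k(2s)^\nu$.
\end{lem}

\begin{proof}
Define
\[
Y=\Big\{\sum_{i<\nu}y_ib^i:\ y_i\in\{0,\ldots,2s-1\}\Big\},\qquad
\Gamma=\bigcup_{w\in\mathcal W}\frac Ww\,Y,\qquad
T=\Big\{\frac Ww:\ w\in\mathcal W\Big\}.
\]
The bound on $|\Gamma|$ is clear. Since $b\ge s\ge2$, we have $\max Y\le4sb^{\nu-1}\le4b^\nu$.

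Let $d=\sum_{i<\nu}d_ib^i$ with $0\le d_i<b$. Put $u_i=\lfloor d_i/s\rfloor<s/\ell$ and $u=\sum_iu_ib^i$. For every $w\in\mathcal W$,
\[
0\le d_i-wu_i=(d_i-su_i)+(s-w)u_i<2s .
\]
Therefore $d-wu\in Y$, and
\[
-Wu+d\,\frac Ww=\frac Ww\,(d-wu)\in\Gamma .
\]
The integer $a=-Wu$ does not depend on $w$, so $a+dT\subset\Gamma$.
\end{proof}

We now need many integers in a short interval with a small common multiple.

\begin{prop}\label{prop:rich}
Fix $1<\gamma<2$ and $0<\beta<2-\gamma$. For all large $r$ there is a $(k,W,M)$-rich set $\Gamma$ with
\[
|\Gamma|\le r-2,\qquad k\ge\exp(L^\beta),\qquad W=r^{o(1)},\qquad M=r^{\gamma+o(1)},\qquad\max\Gamma\le r^{\gamma+o(1)}.
\]
\end{prop}

\begin{proof}
Let $y=\lfloor L/\log L\rfloor$, $h=\lceil L^\beta\rceil$ and $X=y^h$. Then $X=L^{(1-o(1))h}$, and $X=r^{o(1)}$ because $\beta<1$. The interval $(y/2,y]$ contains $P=L^{1-o(1)}$ primes. The products of $h$ distinct such primes lie in $(2^{-h}X,X]$, and their number is
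\[
\binom Ph\ge(P/h)^h=L^{(1-\beta-o(1))h}.
\]
Put $\ell=\lceil X^{2-\gamma}\rceil$ and cover $(0,X]$ by at most $2X^{\gamma-1}$ half-open intervals of length $\ell$. One of them contains a set $\mathcal W$ of
\[
k\ge L^{(2-\gamma-\beta-o(1))h}\ge\exp(L^\beta)
\]
such products. Their least common multiple $W$ divides the product of the primes up to $y$, so $W\le4^y=r^{o(1)}$.

Let $s=\max\mathcal W$. Then $\mathcal W\subset(s-\ell,s]$ and $s=X^{1-o(1)}$. In particular $s/\ell\to\infty$, and $b=s\lfloor s/\ell\rfloor=(2s)^{\gamma+o(1)}$. Let $\nu$ be the largest integer with $k(2s)^\nu\le r-2$. Since $k\le s=r^{o(1)}$, we have $(2s)^\nu=r^{1-o(1)}$, hence $b^\nu=r^{\gamma+o(1)}$. Lemma~\ref{lem:digits} finishes the proof.
\end{proof}

\subsection{Ill-conditioning at every point}

\begin{lem}\label{lem:cluster}
If $\Gamma$ is $(k,W,M)$-rich and $k\ge3$, then for all $\varphi\in\T$ and $m\ge1$,
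\[
\kappa_m(\Gamma,\varphi)\ge\Big(\frac{M}{2\pi mW}\Big)^{k-1}.
\]
\end{lem}

\begin{proof}
Write $\varphi=\e(\theta)$. By Dirichlet's theorem there is $1\le d\le M$ with $d\theta\equiv\delta\pmod 1$ and $|\delta|\le1/M$. Choose $a$ with $a+dT\subset\Gamma$. Choose a unit vector $(v_\tau)_{\tau\in T}$ with $\sum_\tau v_\tau\tau^i=0$ for $0\le i\le k-2$, and regard it as a vector $v$ supported on $a+dT$. For $0\le j<m$, Taylor's formula gives
\[
|(V_mv)_j|=\Big|\sum_{\tau\in T}v_\tau\,\e(j\delta\tau)\Big|\le\frac{\sqrt k}{(k-1)!}\Big(\frac{2\pi mW}{M}\Big)^{k-1}.
\]
The claim follows from $\sqrt k\le(k-1)!$ and $\|V_m\|\ge\sqrt m$.
\end{proof}

\begin{thm}\label{thm:cond}
\emph{(i)} Fix $1<\gamma<2$ and $0<\beta<2-\gamma$. For all large $r$ there is a set $\Gamma$ of $r$ integers in $[0,r^2]$ such that
\[
\kappa_m(\Gamma,\varphi)\ge\exp\big(\exp((\log r)^\beta)\big)\qquad\text{for all }\varphi\in\T\text{ and }m\le r^\gamma .
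\]
\emph{(ii)} For all large $r$ there is a set $\Gamma\subset\N$ of size $r$ such that $\kappa_m(\Gamma,\varphi)\ge r^{\log\log r}$ for all $\varphi\in\T$ and all
\[
m\le r^2\exp\big(-C(\log r)^{2/3}\log\log r\big).
\]
\end{thm}

\begin{proof}
It suffices to find sets of size at most $r$, since they can then be enlarged.

(i) Choose $\gamma'>\gamma$ and $\beta'>\beta$ with $\gamma'+\beta'<2$, and apply Proposition~\ref{prop:rich} to $\gamma',\beta'$. For $m\le r^\gamma$ we have $M/(2\pi mW)\ge r^{\gamma'-\gamma-o(1)}\ge3$. Lemma~\ref{lem:cluster} gives $\log\kappa_m\ge k-1\ge\exp(L^\beta)$.

(ii) In Lemma~\ref{lem:digits} take $k=\ell=\lceil L^{1/3}\rceil+1$ and $s=\lceil\exp(L^{1/3})\rceil$. Let $\mathcal W$ consist of all integers in $(s-\ell,s]$, and let $\nu$ be maximal with $k(2s)^\nu\le r$. Then $\nu\le L^{2/3}$, $\log W\le k\log s=O(L^{2/3})$, and $b\ge(2s)^2/(8k)$. Hence
\[
b^\nu\ge\Big(\frac r{2ks}\Big)^2(8k)^{-\nu}=r^2\exp\big(-O(L^{2/3}\log L)\big).
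\]
If $C$ is large enough, then $M=b^\nu-1$ satisfies $M/(2\pi mW)\ge\exp(L^{2/3}\log L)$. Lemma~\ref{lem:cluster} gives $\kappa_m\ge\exp(L\log L)$.
\end{proof}

\subsection{A lower bound for every algorithm}

A large condition number does not by itself exclude other decoders. The bad vector in Lemma~\ref{lem:cluster} depends on $\varphi$, and a decoder might exploit the knowledge that the coefficients are small integers. We now exclude every decoder, in a more general sampling model.

\begin{defn}\label{def:scheme}
A \emph{geometric scheme} of rank $t$, length $m$ and width $q$ is a randomized algorithm, with unlimited computing power, of the following form. It first chooses real numbers $\theta_1,\ldots,\theta_t$, $\omega_1,\ldots,\omega_q$ and positive integers $m_1,\ldots,m_t$ with $m_1\cdots m_t\le m$. It then queries, adaptively and possibly repeatedly, points
\begin{equation}\label{eq:points}
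z=\exp(\xi)\,\e(\omega_l+j_1\theta_1+\cdots+j_t\theta_t),\qquad \xi\in\R,\quad1\le l\le q,\quad j_i\in\Z,\quad|j_i|\le m_i .
\end{equation}
A black box of \emph{noise level} $\eta$ for a polynomial $g$ of degree $D$ answers the query $z$ by
\[
g(z)+\max(1,|z|)^D\,\zeta .
\]
Here $\zeta$ is uniform in the square $|\Re\zeta|,|\Im\zeta|\le\eta$, independently for each query.
\end{defn}

The values \eqref{eq:data} correspond to $t=q=1$, for any nonzero complex $\varphi$. Shifted progressions, as used in \cite{CL}, correspond to $q>1$. The polynomials below contain the monomials $1$ and $x^D$. For them the error is at most $2\eta\sum_\alpha|g_\alpha||z|^\alpha$, which is the usual form of a floating-point evaluation error.

\begin{thm}\label{thm:main}
Fix $1<\gamma<2$, $0<\beta<2-\gamma$, $\epsilon>0$ and an integer $t\ge1$. Let $r$ be large and put
\[
\lambda=\exp\big((\log r)^\beta\big),\qquad\eta=\exp(-\lambda).
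\]
There is a family $\mathcal G$ of polynomials with coefficients in $\{0,1\}$, at most $r$ terms and a common degree $D\le r^{\gamma+\epsilon}$, with the following property. Let $g$ be uniform in $\mathcal G$. Every geometric scheme of rank $t$, length at most $r^\gamma$ and width at most $\lambda$, making at most $1/\eta$ queries at noise level $\eta$, outputs $g$ with probability at most $2\eta$.
\end{thm}

\begin{proof}
Choose $\gamma<\gamma'<\gamma+\epsilon$ and $\beta'>\beta$ with $\gamma'+\beta'<2$. Let $\Gamma$ be the $(k,W,M)$-rich set given by Proposition~\ref{prop:rich} for $\gamma',\beta'$, and let $T$ be its pattern. For large $r$ we have $\lambda^4\le k\le r$ and $\eta\le r^{-2}$. Put $B=\max\Gamma+\lceil8\lambda WM\rceil$ and $D=3B$, so that $D\le r^{\gamma'+o(1)}$. The family $\mathcal G$ consists of the polynomials
\[
g_c=1+x^{D}+\sum_{\alpha\in\Gamma}c_\alpha x^{B+\alpha},\qquad c\in\{0,1\}^\Gamma .
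\]
By conditioning on its internal randomness, we may assume that the scheme is deterministic. The numbers $\theta_i,\omega_l,m_i$ are then fixed.

\smallskip\noindent\emph{Step 1: a cluster.} Let $Q=\lceil4\pi tW\rceil$. Since $Q^tm_1\cdots m_t\le r^{\gamma+o(1)}\le M$, Dirichlet's theorem gives $1\le d\le M$ with
\[
d\theta_i\equiv\delta_i\pmod1,\qquad|\delta_i|\le\frac1{Qm_i}\qquad(1\le i\le t).
\]
Choose $a$ with $a+dT\subset\Gamma$. Then $-WM\le a\le\max\Gamma$, so $0\le B+a\le D$.

\smallskip\noindent\emph{Step 2: few classes.} For $c\in\{0,1\}^\Gamma$ define
\[
\mu_{l,h}(c)=\sum_{\tau\in T}c_{a+d\tau}\,\e(d\tau\omega_l)\,(\tau/W)^h\qquad(1\le l\le q,\ h\ge0).
\]
These numbers have modulus at most $k$. Let $J=\lceil4\lambda\rceil$, and tile $\C$ by squares of side $\eta^4$. Call $c$ and $c'$ equivalent if they agree outside $a+dT$ and if $\mu_{l,h}(c)$ and $\mu_{l,h}(c')$ lie in the same square for all $l$ and all $h<J$.

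Each $\mu_{l,h}$ can lie in at most $(2k\eta^{-4}+2)^2\le\eta^{-10}$ squares, and $qJ\le5\lambda^2$. The number of classes is therefore at most
\begin{equation}\label{eq:classes}
2^{|\Gamma|-k}\exp(50\lambda^3)\le\eta\,2^{|\Gamma|}.
\end{equation}

\smallskip\noindent\emph{Step 3: equivalent polynomials have almost equal values.} We claim that, for equivalent $c,c'$ and every point \eqref{eq:points},
\begin{equation}\label{eq:close}
|g_c(z)-g_{c'}(z)|\le\eta^3\max(1,|z|)^D .
\end{equation}

Suppose first that $|\xi|>1/(2WM)$. The difference $g_c-g_{c'}$ has at most $k$ terms, with coefficients $\pm1$ and exponents in $[B,2B]$. Each term has modulus at most $\exp(-B|\xi|)\max(1,|z|)^D$, and $\exp(-B|\xi|)\le\eta^4$. This gives \eqref{eq:close}.

Suppose now that $|\xi|\le1/(2WM)$. Put $v=d\xi+2\pi\im\sum_ij_i\delta_i$. Then
\[
z^{d\tau}=\e(d\tau\omega_l)\exp(\tau v),\qquad|Wv|\le\frac12+\frac{2\pi tW}{Q}\le1 .
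\]
Expanding the exponential, we get
\[
g_c(z)-g_{c'}(z)=z^{B+a}\sum_{h\ge0}\big(\mu_{l,h}(c)-\mu_{l,h}(c')\big)\frac{(Wv)^h}{h!}.
\]
The difference in parentheses has modulus at most $2\eta^4$ for $h<J$, and at most $k$ for all $h$. Moreover $\sum_{h\ge J}1/h!\le2\exp(-J)\le2\eta^4$. So the sum has modulus at most $(6+2k)\eta^4\le\eta^3$. As $0\le B+a\le D$, we obtain \eqref{eq:close} again.

\smallskip\noindent\emph{Step 4: the success probability.} Translating the uniform law on the noise square by $w\in\C$ changes it by at most $|w|/\eta$ in total variation. By \eqref{eq:close}, the answers for equivalent $c,c'$ to a common query can be coupled so that they differ with probability at most $\eta^2$. There are at most $1/\eta$ queries, so the two runs can be coupled to coincide with probability at least $1-\eta$.

Let $\Pr_c$ denote probability when the black box holds $g_c$. For a class $\mathcal C$ and a fixed $c_0\in\mathcal C$,
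\[
\sum_{c\in\mathcal C}\Pr\nolimits_c[\text{output}=g_c]\le\sum_{c\in\mathcal C}\big(\Pr\nolimits_{c_0}[\text{output}=g_c]+\eta\big)\le1+\eta|\mathcal C|.
\]
Summing over the classes and using \eqref{eq:classes}, we find that the average success probability is at most $2\eta$.
\end{proof}

\section{Prony's method at a random point}\label{sec:random}

We turn to what can be achieved with fewer evaluations and more digits. Let $\Gamma\subset\N^n$ be any set of size $r\ge2$, and let $\theta$ be uniform in $(\R/\Z)^n$. For $\alpha\ne\alpha'$ the difference $x_\alpha-x_{\alpha'}$ is uniform in $\R/\Z$. Consequently the power sums $S_h=\sum_\alpha z_\alpha^h$ satisfy $\E|S_h|^2=r$ for $h\ge1$, and
\begin{equation}\label{eq:sep}
\Pr\big[\text{two nodes are at distance less than }\Delta\big]\le r^2\Delta .
\end{equation}

\subsection{Clusters and interpolation polynomials}

The first lemma is a version, for arcs of variable length, of the concentration bounds of \cite{KRS,Knudsen}.

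\begin{lem}\label{lem:load}
Let $k\ge16$ be an integer and $0<\ell\le1/k$. The probability that some closed arc of length $\ell$ contains at least $k$ nodes is at most $Cr^2\ell\,k^{-3}\log k$.
\end{lem}

\begin{proof}
Let $E$ be the set of such $\theta$, and let $K=\lfloor k/8\rfloor$. Let $J=J(\theta)\le K$ be the number of primes $p\in(K,2K]$ with $p\theta\in E$. Multiplication by $p$ preserves the uniform measure, so
\begin{equation}\label{eq:EJ}
\E J\ge c\,\frac{K}{\log K}\,\Pr[E].
\end{equation}

Divide $\R/\Z$ into equal half-open cells of length $w\in[\ell/K,2\ell/K]$. Fix $\theta$. If $p\theta\in E$, then at least $k$ nodes lie in a union of $p$ arcs of length $\ell/p<w$ whose left endpoints form a coset of $p^{-1}\Z/\Z$. Let $\mathcal C_p$ be the set of cells meeting these arcs. Each arc meets at most two cells, so $|\mathcal C_p|\le4K$.

Let $p\ne p'$ be two such primes. A cell of $\mathcal C_p\cap\mathcal C_{p'}$ gives two left endpoints at distance at most $2w$. The $pp'$ differences of left endpoints run once through a coset of $(pp')^{-1}\Z/\Z$. So there are at most $4wpp'+1\le32K\ell+1\le5$ such pairs, and $|\mathcal C_p\cap\mathcal C_{p'}|\le10$.

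For a cell $I$ containing $n_I$ nodes, put $f_I=\max(n_I-1,0)$. Then $\sum_{I\in\mathcal C_p}f_I\ge k-4K\ge k/2$. Summing over the $J$ primes and applying the Cauchy--Schwarz inequality,
\[
(Jk/2)^2\le\Big(\sum_If_I^2\Big)\sum_{p,p'}|\mathcal C_p\cap\mathcal C_{p'}|\le14KJ\sum_If_I^2 .
\]
Thus $J\le7k^{-1}\sum_If_I^2$. The last sum is at most the number of ordered pairs $\alpha\ne\alpha'$ with $\|x_\alpha-x_{\alpha'}\|\le w$, whose expectation is at most $2wr^2$. Hence $\E J\le28r^2\ell/(kK)$. Comparison with \eqref{eq:EJ} proves the lemma.
\end{proof}

The second lemma follows the multiscale construction of Li \cite{Li}.

\begin{lem}\label{lem:local}
Let $\ell=8k/m\le1/2$. Suppose that every closed arc of length $\ell$ contains at most $k$ nodes, and that the nodes are at mutual distance at least $\Delta$. Then
\[
\kappa_m\le r\sqrt m\;2^k\max(1,2\ell/\Delta)^{2k}.
\]
\end{lem}

\begin{proof}
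Fix $\alpha$. Fewer than $2k$ other nodes lie at distance less than $\ell$ from any given node. For each such neighbour $z_{\alpha'}$ of $z_\alpha$, take the factor
\[
\frac{z^Q-z_{\alpha'}^Q}{z_\alpha^Q-z_{\alpha'}^Q},\qquad Q=\Big\lfloor\frac1{2\ell}\Big\rfloor\ge\frac1{4\ell}.
\]
Its denominator has modulus at least $4Q\Delta$, so it is bounded by $2\ell/\Delta$ on $\T$.

By greedy colouring, the nodes at distance at least $\ell$ from $z_\alpha$ split into at most $2k$ classes, each of which is $\ell$-separated. Apply \eqref{eq:sieve} to one class together with $z_\alpha$, using $N=\lceil2/\ell\rceil+2$ rows. The smallest singular value is at least $\sqrt{N/2}$. Hence there is a polynomial of degree at most $N-1\le3/\ell$ that equals $1$ at $z_\alpha$, vanishes on the class, and has coefficient vector of Euclidean norm at most $\sqrt{2/N}$. It is bounded by $\sqrt2$ on $\T$.

The product of all these factors equals $1$ at $z_\alpha$ and vanishes at the other nodes. Its degree is at most $7k/\ell<m$. Now use \eqref{eq:dual}.
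\end{proof}

\subsection{An upper bound for every support}

\begin{thm}\label{thm:upper}
For each $0<\delta<1$ there is a constant $C_\delta$ with the following property. Let $\Gamma\subset\N^n$ have size $r\ge2$, and let $\varphi$ be uniform in $\T^n$. Each of the following holds with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $\log\kappa_r\le C_\delta\sqrt r\,\log r$;
\item[(ii)] $\log\kappa_m\le C_\delta\,r\,m^{-1/2}(\log r)^{3/2}$, for any given $m$ with $r\le m\le r^2$;
\item[(iii)] $\kappa_m\le2$, for all $m\ge4r^2/\delta$.
\end{itemize}
\end{thm}

\begin{proof}
Part (iii) follows from \eqref{eq:sep} and \eqref{eq:sieve} with $\Delta=\delta/r^2$. For the other parts let $\Delta=\delta/(2r^2)$, and discard the event in \eqref{eq:sep}, which has probability at most $\delta/2$.

(i) Put $\rho=1-\Delta/r$ and $Y=\sum_{h\ge1}\rho^h|S_h|/h$. Then $\E Y\le\sqrt r\log(r/\Delta)$. By Markov's inequality, $Y=O_\delta(\sqrt r\log r)$ outside an event of probability $\delta/2$. Expanding the logarithm shows that
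\[
F(z)=\sum_{\alpha\in\Gamma}\log|1-\rho z\bar z_\alpha|\quad\text{satisfies}\quad|F(z)|\le Y\qquad(z\in\T).
\]
For $w\in\T$ we have $|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2$. Since $\rho^{-r/2}\le2$, it follows that
\[
\prod_{\alpha'\ne\alpha}|z-z_{\alpha'}|\le\frac{2\exp F(z)}{|1-\rho z\bar z_\alpha|}\le\frac{2\exp Y}{1-\rho}\qquad(z\in\T).
\]
For $w=z_\alpha\bar z_{\alpha'}$ with $\alpha'\ne\alpha$, we have $|1-w|\ge\Delta=r(1-\rho)$. Hence $|1-\rho w|\le(1+1/r)|1-w|$, and
\[
\prod_{\alpha'\ne\alpha}|z_\alpha-z_{\alpha'}|\ge\frac{\exp(F(z_\alpha)-1)}{1-\rho}\ge\frac{\exp(-Y-1)}{1-\rho}.
\]
The Lagrange polynomials are therefore bounded by $2\exp(2Y+1)$ on $\T$. By \eqref{eq:dual},
\begin{equation}\label{eq:sqrt}
\log\kappa_m=O_\delta(\sqrt r\log r)\qquad\text{for all }r\le m\le r^2 .
\end{equation}

(ii) Let $k=\lceil A\,r\sqrt{(\log r)/m}\,\rceil$ and $\ell=8k/m$, where $A\ge20$ depends only on $\delta$. If $8k^2>m$, then $m=O_\delta(r\sqrt{\log r})$, and \eqref{eq:sqrt} gives the claim.

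Otherwise $\ell\le1/k$. By Lemma~\ref{lem:load}, some arc of length $\ell$ contains $k$ nodes with probability at most $8C\log k/(A^2\log r)$. This is at most $\delta/2$ when $A$ is large, since $\log k=O(\log A+\log r)$. Outside this event Lemma~\ref{lem:local} gives $\log\kappa_m=O_\delta(k\log r)$.
\end{proof}

With probability at least $1-\delta$, one may take $\Delta_0=\delta(2D+1)^{-n}$ in Proposition~\ref{prop:prony}. Thus, for coefficients of modulus in $[1,R]$, Toeplitz Prony succeeds with any fixed probability below one from $r+1$ values with
\[
O\big(\sqrt r\log r+n\log(2D)+\log R\big)
\]
correct digits after the point.

\subsection{Sharpness for $r+1$ evaluations}

When all coefficients equal $1$, the $r\times r$ Toeplitz matrix inverted by the method is $V_rV_r^*$, with condition number $\kappa_r^2$. The exponent $1/2$ in Theorem~\ref{thm:upper}(i) cannot be lowered by any choice of $\varphi$. As for the discrepancy in \cite{KRS}, the example is probabilistic.

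\begin{thm}\label{thm:square}
For all large $r$ there is a set $\Gamma\subset\{0,\ldots,2r-1\}$ of size $r$ such that $\log\kappa_r(\Gamma,\varphi)\ge c\sqrt r/\log r$ for every $\varphi\in\T$.
\end{thm}

\begin{proof}
We first show that, for any $r$ nodes,
\begin{equation}\label{eq:power}
|S_h|\le2h\log(1+\sqrt r\,\kappa_r)\qquad(h\ge1).
\end{equation}
We may assume $\kappa_r<\infty$. Write $P(z)=\prod_\alpha(z-z_\alpha)=z^r-p(z)$. The polynomial $p$ has degree less than $r$ and takes values of modulus one at the nodes. Its coefficient vector thus has norm at most $\sqrt r/\sigma_r\le\kappa_r$. So $|P|\le A:=1+\sqrt r\,\kappa_r$ on $\T$. The function $\log A-\log|P|$ is nonnegative with mean $\log A$, and its $h$-th Fourier coefficient has modulus $|S_h|/(2h)$. This proves \eqref{eq:power}.

Let $N=2r$ and $H=\lceil C\log r\rceil$ with $C$ large. Put each integer of $[0,N)$ in $\Gamma$ independently with probability $1/2$. We use the following small-ball inequality \cite[Section~2]{RV}. If $X$ is a nonzero real matrix, $y$ a fixed vector and $\varepsilon$ a vector of independent uniform signs, then
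\[
\Pr\big[\|X\varepsilon-y\|_2<\tfrac14\|X\|_F\big]\le2\exp\big(-c\|X\|_F^2/\|X\|^2\big).
\]

Fix $\theta\in N^{-3}\Z/\Z$. If $\|h\theta\|\le1/(8N)$ for some $1\le h\le H$, then $|S_h|\ge|\Gamma|/2$. Otherwise the points $\theta,2\theta,\ldots,H\theta$ are $1/(8N)$-separated. The matrix $X=(\e(h\theta\alpha))_{1\le h\le H,\,0\le\alpha<N}$, viewed as a map $\R^N\to\R^{2H}$, then has $\|X\|_F^2=NH$ and, by \eqref{eq:sieve}, $\|X\|^2\le9N$. Since $(S_h)_{h\le H}=X(\mathbf 1+\varepsilon)/2$, we get $\max_{h\le H}|S_h|\ge\sqrt N/8$ except with probability at most $N^{-5}$.

The total failure probability over the $N^3$ values of $\theta$ is at most $N^{-2}$, whereas $\Pr[|\Gamma|=r]\ge1/(N+1)$. So some $\Gamma$ of size $r$ has $\max_{h\le H}|S_h|\ge\sqrt N/8$ at all these values. As a function of $\theta$, each $S_h$ with $h\le H$ has Lipschitz constant at most $2\pi HN^2$. Hence $\max_{h\le H}|S_h|\ge\sqrt N/8-1$ for every $\theta$, and \eqref{eq:power} concludes the proof.
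\end{proof}

\section{The number of evaluations needed for stability}

Consider the real univariate polynomials of degree at most $D$ with at most $r$ nonzero coefficients, all of modulus in $[1,r]$. Consider randomized algorithms that choose $\varphi\in\T$ and read the values \eqref{eq:data} with arbitrary errors of modulus at most $\eta$. Let $m^*(r,D,\eta)$ be the least $m$ for which some such algorithm, for each of these polynomials, returns all coefficients to within $1/3$ with probability at least $1/2$.

\begin{thm}\label{thm:threshold}
Fix $a\ge1$ and $K\ge8$, and let $D=\lfloor r^a\rfloor$. As $r\to\infty$,
\[
\min(r^2,D)^{1-o(1)}\le m^*(r,D,D^{-K})\le\min(16r^2,D).
\]
\end{thm}

\begin{proof}
For $m=D$, take a primitive $(D+1)$-th root of unity and invert the discrete Fourier transform. For $m=16r^2$, take $\varphi$ uniform. With probability at least $1/2$, both $\kappa_m\le2$ (Theorem~\ref{thm:upper}(iii) with $\delta=1/4$) and $\Delta_0\ge1/(12D)$ hold. Proposition~\ref{prop:prony} then tolerates errors $c/(Dr^6)$, which exceeds $D^{-8}$ for large $r$.

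For the lower bound let $r'=\lfloor\min(r,\sqrt D)\rfloor$ and fix $\gamma\in(1,2)$. Apply Theorem~\ref{thm:main} to $r'$, with $t=1$, $\epsilon=2-\gamma$ and any admissible $\beta$. The resulting polynomials have at most $r$ terms and degree at most $D$. On $\T$ the noise has modulus below $D^{-K}$ for large $r$. Rounding the output coefficients would identify the polynomial with probability at least $1/2$. Therefore $m^*>(r')^\gamma$, and $\gamma$ can be taken arbitrarily close to $2$.
\end{proof}

\begin{rem}
The convex methods of \cite{JLM} are exact with $O(r^2)$ noiseless values at a random $\varphi$. Indeed, total variation minimization is exact when $m\ge128$ and the nodes are $2/m$-separated \cite[Theorem~1.2]{CFG}. By \eqref{eq:sep}, this separation holds with probability at least $1-\delta$ for $m\ge2r^2/\delta$. The linear program is the restriction of that problem to the points $\varphi^\alpha$, $\alpha\le D$, so it is then exact too.
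\end{rem}

\section{Conclusion}

In exact arithmetic, Prony's method needs about $r$ consecutive powers, whereas the separation condition of super-resolution calls for about $r^2$. We have shown that in the worst case this advantage must be paid for in precision.
\begin{itemize}
\item For degrees polynomial in $r$ and at least $r^2$, with $O(\log r)$ digits, every decoder needs $r^{2-o(1)}$ consecutive powers. The count given by separation is thus essentially optimal.
\item With $r+1$ evaluations, the worst-case loss of digits in Toeplitz Prony is $\sqrt r$ up to logarithmic factors, both for a random point and for the best one.
\end{itemize}
The lower bounds are asymptotic and concern specially built supports, so they are compatible with the good behaviour seen on small examples in \cite{GLL,JLM}. They give no quadratic barrier for unions of progressions with unrelated ratios.

We have not determined the exact loss for $m=r^\gamma$ with $1<\gamma<2$. For the worst support and a random point, $\log\kappa_m$ lies between $\exp((\log r)^{2-\gamma-o(1)})$ and $r^{1-\gamma/2+o(1)}$. An upper bound $r^{o(1)}$ for all $\gamma>1$ would have strong consequences. By Lemma~\ref{lem:cluster}, it would force a set containing a progression of length $M^\epsilon$ with each difference up to $M$ to have size at least $M^{1-o(1)}$. This is an arithmetic form of the Kakeya conjecture; see \cite{GR}.

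\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:prony}]
Let $r=|\Gamma|\le m$, $V=V_m$ and $\sigma=\sigma_m$. Then $m/\kappa^2\le\sigma^2\le m$ and $\|V\|\le m$. Put $y_j=g(\varphi^j)$, so that $y_{-j}=\bar y_j$. The values \eqref{eq:data} determine the Toeplitz matrices
\[
T_i=(y_{j-l+i})_{0\le j,l<m}=VGZ^iV^*\qquad(i=0,1),
\]
where $G=\mathrm{diag}(g_\alpha)$ and $Z=\mathrm{diag}(z_\alpha)$. Their noisy versions satisfy $\|\hat T_i-T_i\|\le m\eta\le\sigma^2/4$. The matrix $T_0$ has rank $r$, and its nonzero singular values are at least $\sigma^2$. So $r$ is the number of singular values of $\hat T_0$ that exceed $m\eta$.

Let $U$ and $U'$ hold the first $r$ left and right singular vectors of $\hat T_0$. Put $A_i=U^*T_iU'$ and $\hat A_i=U^*\hat T_iU'$. Both $A_0$ and $\hat A_0$ have inverses of norm at most $2/\sigma^2$. Since $A_0=XGV^*U'$ with $X=U^*V$, the matrix $X$ is invertible, and
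\[
A_1A_0^{-1}=XZX^{-1},\qquad\|X\|\,\|X^{-1}\|\le2Rm^2/\sigma^2 .
\]
Using $\|A_1\|\le Rm^2$, we also have
\[
\|\hat A_1\hat A_0^{-1}-A_1A_0^{-1}\|\le\frac{2m\eta}{\sigma^2}+\frac{4Rm^3\eta}{\sigma^4}\le\frac{6Rm^3\eta}{\sigma^4}.
\]
By the Bauer--Fike theorem, every matrix on the segment from $A_1A_0^{-1}$ to $\hat A_1\hat A_0^{-1}$ has its eigenvalues in the discs centred at the $z_\alpha$, $\alpha\in\Gamma$, of radius
\[
12R^2m^5\eta/\sigma^6\le12R^2m^2\kappa^6\eta<\Delta_0/2 .
\]
These discs are disjoint, so by continuity each contains exactly one eigenvalue of $\hat A_1\hat A_0^{-1}$. Rounding the eigenvalues to the nearest $z_\alpha$ with $\alpha\in\{0,\ldots,D\}^n$ yields $\Gamma$. Least squares with the matrix $V$ then yields the coefficients, with error at most $\sqrt m\,\eta/\sigma\le\kappa\eta$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BDGY} D. Batenkov, L. Demanet, G. Goldman, Y. Yomdin. Conditioning of partial nonuniform Fourier matrices with clustered nodes. \emph{SIAM J. Matrix Anal. Appl.} 41 (2020).
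\bibitem{BT} M. Ben-Or, P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. \emph{Proc. STOC} (1988).
\bibitem{CFG} E. J. Cand\`es, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.} 67 (2014).
\bibitem{CL} A. Cuyt, W.-s. Lee. How to get high resolution results from sparse and coarsely sampled data. \emph{Appl. Comput. Harmon. Anal.} 48 (2020).
\bibitem{GLL} M. Giesbrecht, G. Labahn, W.-s. Lee. Symbolic-numeric sparse interpolation of multivariate polynomials. \emph{J. Symbolic Comput.} 44 (2009).
\bibitem{GR} B. Green, I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. \emph{Period. Math. Hungar.} 78 (2019).
\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. \emph{Proc. STOC} (2012).
\bibitem{JLM} C. Josz, J. B. Lasserre, B. Mourrain. Sparse polynomial interpolation: sparse recovery, super resolution, or Prony? arXiv:1708.06187.
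\bibitem{Kam} L. K\"ammerer. Reconstructing multivariate trigonometric polynomials by sampling along generated sets. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}, Springer (2013).
\bibitem{KT} N. H. Katz, T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. \emph{Math. Res. Lett.} 6 (1999).
\bibitem{Knudsen} M. B. T. Knudsen. Linear hashing is awesome. \emph{Proc. FOCS} (2016).
\bibitem{KRS} S. V. Konyagin, I. Z. Ruzsa, W. Schlag. On uniformly distributed dilates of finite integer sequences. \emph{J. Number Theory} 82 (2000).
\bibitem{Li} W. Li. Multiscale estimates for the condition number of non-harmonic Fourier matrices. arXiv:2308.00617.
\bibitem{Moitra} A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. \emph{Proc. STOC} (2015).
\bibitem{MV} H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.} (2) 8 (1974).
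\bibitem{RV} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Tao} T. Tao. Sum-difference exponents for boundedly many slopes, and rational complexity. arXiv preprint (2025).
\bibitem{TW} G. H. Tucci, P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. \emph{J. Theoret. Probab.} 27 (2014).
\end{thebibliography}

\end{document}
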